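# Lossless Truncation of Spectral Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenspace projections of the Laplacian form a powerful positional encoding for graph neural networks, but they use up to $n$ channels per pair of nodes. We determine when a truncated encoding made of $k$-harmonic distances loses none of this power. For a rational order $k=p/q$, the answer is governed by the denominator. A single $k$-harmonic distance is as expressive as all eigenspace projections together on graphs of maximum degree $\Delta$, of any size, once $q\ge 3\log_2(2\Delta)$. This logarithmic threshold is optimal up to a constant factor for every numerator. For example, the order $1.2$ is lossless up to degree five, and the order $1.01$ up to degree five billion. In contrast, $\Omega(n)$ integer orders mixed with $\Omega(n)$ walk lengths and $\Omega(n)$ eigenspaces still lose power on graphs of maximum degree three. We also show that on weighted graphs every family of Laplacian filters needs $\Omega(n)$ channels. Finally, one harmonic distance of random order needs $\Theta(n\log n)$ bits of precision, and the untruncated encoding needs $\Omega(n\log n)$ bits as well.

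## 1 Introduction

A graph transformer sees the structure of its input through a positional encoding (PE). Its ability to distinguish graphs is described by a version of the Weisfeiler–Lehman (WL) test built from that encoding (Zhang et al., 2023). Among encodings given by spectral filters of the Laplacian, the strongest is the list of all eigenspace projections, whose test is called EP-WL (Zhang et al., 2024). This list grows with the graph, so models in practice keep only a few channels.

Flora et al. (2026) began the study of what such truncation costs. They showed that the first few eigenspaces, the first few powers of the adjacency matrix, and the effective resistance each have blind spots, and they recommended mixing the families. They also proposed the $k$-harmonic distances as PEs, where $k=1$ corresponds to effective resistance. They showed that the orders $1,\dots,2n$ together recover EP-WL.

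This leaves a basic question open: **how many channels are needed to lose nothing?** A short mixture might already be lossless, or every short list of harmonic distances might fail. We show that neither is true. The answer ranges from one channel to $\Theta(n)$ channels, depending on the arithmetic of the orders.

### 1.1 Our Contributions

Our main result is a threshold for lossless truncation. Let $\Delta^*(k)$ be the smallest maximum degree at which the $k$-harmonic distance alone misses a pair of graphs that EP-WL distinguishes. For every positive rational $k=p/q$ in lowest terms, we prove
$$
2^{q/3-1}\;<\;\Delta^*(p/q)\;\le\;2^{10q+10}
$$
(Theorems 4.1 and 4.2). Neither bound involves the number of nodes or the numerator.

The upper bound follows from a stronger statement. For every nonempty finite set of positive rational orders, we construct a pair of graphs on which exactly those orders fail. This determines how any two such sets compare, both for transformers and for message passing.

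We then show that mixing the standard families does not avoid a linear number of channels, even at maximum degree three (Theorem 4.3). In particular, the bound $2n$ of Flora et al. is optimal up to a constant factor.

Last, we establish the limits of one-channel encodings. With real edge weights, every choice of Laplacian filters needs $\Omega(n)$ channels (Theorem 4.4). On unweighted graphs, a random order separates any given EP-WL-distinguishable pair using $O(n\log n)$ bits of precision. The full list of projections needs $\Omega(n\log n)$ bits too (Theorem 4.5).

## 2 Related Work

**Complete and truncated encodings.** Relations between spectral and walk encodings are studied by Arvind et al. (2023), Black et al. (2024b), Zhang et al. (2024) and Gai et al. (2025). The $k$-harmonic distances are due to Black et al. (2024a).

The closest work is Flora et al. (2026). Their Theorem 4.8 says that if one order separates a pair of graphs, then only $O(n^5)$ positive orders fail on that pair. A union over all pairs shows that only countably many orders ever fail in this way. That argument does not exhibit a good order, and our Theorem 4.2 shows that the exceptional set contains every positive rational. To our knowledge, no fixed rational order was known to be lossless on graphs of bounded degree.

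**One-channel encodings.** Ballini and Deniskin (2020) use the Lindemann–Weierstrass theorem to show that a diagonal entry of $e^{A}$ determines the closed-walk counts at that node. Their argument also applies to entries of the heat kernel. We share its strategy of recovering spectral coefficients through linear independence. Harmonic distances of rational order are algebraic numbers, however, so transcendence is unavailable, and the independence we need fails at large degree. Amir et al. (2023) and Bravo et al. (2024) obtain one-dimensional hidden features for message passing by choosing generic parameters.

**Techniques.** We use the linear independence of real radicals (Mordell, 1953; Siegel, 1972). We combine it with an elementary variant of Schinzel's (1973) height bound for totally real numbers, proved in the manner of Höhn and Skoruppa (1993). Our counterexamples use the twist of Cai, Fürer and Immerman (1992), which Gai et al. (2025) also apply to spectral encodings. We analyze them through signed matrices, as Bilu and Linial (2006) do for lifts.

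## 3 Background

Graphs are finite, simple and connected, and they are unweighted unless stated otherwise. We write $A$ for the adjacency matrix and $L=D-A$ for the Laplacian. Let $\Pi_\lambda$ be the projection onto the $\lambda$-eigenspace of $L$, with $\Pi_\lambda=0$ if $\lambda$ is not an eigenvalue.

**WL tests.** A relative positional encoding $\psi$ assigns a value $\psi(x,y)$ to each pair of nodes, invariantly under isomorphism. The ***$\psi$-WL test*** starts from the node features, or from a constant coloring, and iterates
$$
\chi^{(t+1)}(x)=\Big(\chi^{(t)}(x),\ \{\!\!\{(\chi^{(t)}(y),\psi(x,y)):y\in V\}\!\!\}\Big).
$$
It distinguishes two graphs if their multisets of colors differ at some iteration. The ***Sparse-$\psi$-WL test*** lets $y$ range only over the neighbors of $x$. It models message passing with $\psi$ as an edge feature.

**Channels.** For a real function $f$, a ***channel*** is an encoding of one of the forms
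$$
f(A)(x,y),\qquad f(L)(x,y),\qquad (1_x-1_y)^Tf(L)(1_x-1_y).
$$
The last two are ***Laplacian channels***. The ***EP-WL test*** uses the encoding $\mathcal P(x,y)=\{(\lambda,\Pi_\lambda(x,y)):\lambda\text{ an eigenvalue of }L\}$.

**Harmonic distances.** The ***profile*** $\pi(x,y)$ of a pair of nodes is the family of numbers
$$
\pi_\lambda(x,y)=(1_x-1_y)^T\Pi_\lambda(1_x-1_y),\qquad\lambda>0 .
$$
The squared ***$k$-harmonic distance*** is the channel
$$
h_k(x,y)=\sum_{\lambda>0}\lambda^{-k}\pi_\lambda(x,y).
$$
Squaring does not affect the tests, so we work with $h_k$. For a set $S$ of orders, ***$S$-Harmonic-WL*** uses $(h_k)_{k\in S}$. This test is never stronger than EP-WL (Lemma A.3).

We call an encoding ***complete*** on a class of graphs if its test distinguishes the same pairs in the class as EP-WL. This does not mean that it decides isomorphism.

## 4 Lossless Truncation

### 4.1 Fractional Harmonic Distances

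Our first theorem says that one harmonic distance can determine the whole profile.

**Theorem 4.1.** *Let $k=p/q>0$ be in lowest terms. Suppose that $q\ge3\log_2(2\Delta)$, or that $q$ is odd and $q>\frac32\log_2(2\Delta)$. If $G$ and $H$ have maximum degree at most $\Delta$, then*
$$
h_k^G(x,y)=h_k^H(x',y')\quad\Longrightarrow\quad\pi^G(x,y)=\pi^H(x',y').
$$
*Consequently, $h_k$ is complete on graphs of maximum degree at most $\Delta$, with or without node features. On these graphs, Sparse-$k$-Harmonic-WL is as strong as the sparse test that uses all real orders at once.*

The order $6/5$ qualifies for $\Delta\le5$, and $101/100$ qualifies for $\Delta\le5\cdot10^9$.

The proof is in Appendix A. If two different profiles give the same distance, then the ratio of two distinct eigenvalues must be the $q$-th power of a totally real number. This is impossible when all conjugates of both eigenvalues lie in $(0,2\Delta]$ and $q$ is large.

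### 4.2 Comparing Rational Orders

The dependence on $\Delta$ cannot be removed. In fact, the orders that fail can be prescribed.

**Theorem 4.2.** *Let $S=\{p_1/q_1,\dots,p_r/q_r\}$ be a nonempty set of positive rationals. There are graphs $G$ and $H$ of maximum degree at most*
$$
2^{(2^{r+2}+2)(1+q_1+\dots+q_r)}
$$
*that are indistinguishable by $S$-Harmonic-WL, but are distinguished by one iteration of $\kappa$-Harmonic-WL for every real $\kappa>0$ outside $S$. The same holds for the sparse tests.*

The proof is in Appendix C. Taking $r=1$ gives the upper bound on $\Delta^*$. More generally, fix $r$ and consider $r$ positive rational orders whose largest reduced denominator is $q$. By Theorems 4.1 and 4.2, they first become incomplete at maximum degree $2^{\Theta(q)}$.

**Corollary 4.1.** *Let $S$ and $S'$ be nonempty finite sets of positive rationals. On the class of all graphs, $S$-Harmonic-WL is at least as strong as $S'$-Harmonic-WL if and only if $S'\subseteq S$. The same holds for the sparse tests.*

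Flora et al. (2026, Theorem 4.7) separate the sparse resistance and biharmonic tests by the number of iterations they need. Corollary 4.1 shows that the two tests are incomparable even with unlimited iterations.

### 4.3 Mixtures of Truncated Encodings

The standard families behave very differently from fractional orders.

**Theorem 4.3.** *There is a constant $c>0$ such that, for infinitely many $n$, there are two $n$-node graphs of maximum degree three with the following properties.*

1. *They are indistinguishable by the test that concatenates the first $\lfloor cn\rfloor$ integer harmonic distances, the first $\lfloor cn\rfloor$ powers of $A$, and the $\lfloor cn\rfloor$ smallest distinct Laplacian eigenvalues with their projections.*
2. *They are distinguished by EP-WL, and hence by the $6/5$-harmonic distance alone.*

The proof is in Appendix D. It chains together copies of a five-node gadget, each of which cancels one more integer order.

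### 4.4 Weighted Graphs

Theorem 4.1 relies on $L$ being an integer matrix. Its proof extends to integer weights, with $\Delta$ bounding the weighted degree. With real weights no short list of filters is complete, whether the filters are designed or learned.

**Theorem 4.4.** *For any $c$ Laplacian channels, there are two graphs with positive edge weights and $2c+13$ nodes that are indistinguishable by the concatenation of these channels but are distinguished by EP-WL.*

The proof is in Appendix E. The bound is optimal up to a constant factor, since $h_1,\dots,h_{2n}$ separate distinct profiles by the Vandermonde determinant.

### 4.5 Precision

One might suspect that a single channel works only by using $n$ times as many digits. In the worst case, a random order has no such overhead.

We say that an encoding distinguishes $G$ and $H$ ***at accuracy $\eta$*** if its test distinguishes them under every perturbation of its entries by at most $\eta$. For $\mathcal P$, we perturb only the projections and keep the eigenvalues exact.

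**Theorem 4.5.**

1. *Let $G$ and $H$ be $n$-node graphs distinguished by EP-WL. Let $0<\delta<1$, let $Q\ge32n^5/\delta$ be an integer, and choose $k$ uniformly from $\{1+j/Q:1\le j\le Q\}$. With probability at least $1-\delta$, the channel $h_k$ distinguishes $G$ and $H$ at accuracy $(n/\delta)^{-O(n)}$.*
2. *For infinitely many $n$, there are two $n$-node graphs that EP-WL distinguishes, but that neither $\mathcal P$ nor any $h_k$ with $k\in[1,2]$ distinguishes at some accuracy $n^{-\Omega(n)}$.*

The proof is in Appendix F.

## 5 Conclusion

On graphs of bounded degree, one harmonic distance of a suitable fractional order has the full power of the eigenspace projections. The usual truncations need linearly many channels to reach that power, even when mixed. For a single rational order, the transition occurs at denominator $\Theta(\log\Delta)$.

These results concern expressive power. They do not give a faster algorithm or predict performance at machine precision. Two questions remain open: the exact exponential growth rate of $\Delta^*(p/q)$, and whether polynomially many bits suffice for a fixed order such as $6/5$.

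---

## A One Fractional Harmonic Distance Is Complete

### A.1 Preliminaries

An algebraic number is ***totally real*** if all its conjugates are real. These numbers form a field $K\subset\mathbb R$.

In a graph of maximum degree at most $\Delta$, every nonzero Laplacian eigenvalue is an algebraic integer. Its conjugates are also nonzero eigenvalues, so they lie in $(0,2\Delta]$. Thus all eigenvalues lie in $K$. So do all entries of
$$
\Pi_\lambda=\prod_{\lambda'\ne\lambda}\frac{L-\lambda'I}{\lambda-\lambda'},
$$
where the product is over the other distinct eigenvalues.

**Lemma A.1** (Mordell, 1953; Siegel, 1972). *Let $\theta_1,\dots,\theta_t$ be positive reals with $\theta_i^q\in K$ for all $i$ and $\theta_i/\theta_j\notin K$ for $i\ne j$. Then they are linearly independent over $K$.*

*Proof.* Let $\theta=\theta_i/\theta_j$ with $i\neq j$, and let $d>1$ be its degree over $K$. Its minimal polynomial divides $X^q-\theta^q$, so all its roots have modulus $\theta$. The constant term is real and has modulus $\theta^d$, so $\theta^d\in K$. The minimal polynomial is therefore $X^d-\theta^d$, and $\theta$ has trace zero.

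Now suppose $\sum_ic_i\theta_i=0$ with $c_i\in K$. Divide by $\theta_j$ and take the trace from $E=K(\theta_1,\dots,\theta_t)$ to $K$. This gives $[E:K]\,c_j=0$. ∎

**Lemma A.2.** *Let $p,q,\Delta$ be as in Theorem 4.1. Let $\lambda\ne\lambda'$ be algebraic integers whose conjugates all lie in $(0,2\Delta]$. Then $(\lambda/\lambda')^{p/q}\notin K$.*

*Proof.* Suppose otherwise. Let $a=\lambda^{1/q}$ and $b=\lambda'^{1/q}$ be the positive roots. They are distinct algebraic integers. Both $(a/b)^p$ and $(a/b)^q$ lie in $K$, and $\gcd(p,q)=1$, so $a/b\in K$.

Let $\sigma$ be any embedding of $\mathbb Q(a,b)$ into $\mathbb C$. The numbers $X=|\sigma a|$ and $Y=|\sigma b|$ are at most $B=(2\Delta)^{1/q}$. Since $\sigma a/\sigma b$ is real,
$$
\big|\sigma\big(ab(a^2-b^2)\big)\big|=XY|X^2-Y^2|\le B^4\max_{0\le s\le1}s(1-s^2)=\frac{2B^4}{3\sqrt3}.
$$
If $q\ge3\log_2(2\Delta)$, then $B\le2^{1/3}$ and this bound is less than $1$. But a nonzero algebraic integer has a nonzero integer norm, so its conjugates cannot all have modulus less than $1$.

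If $q$ is odd, then $\sigma a/\sigma b$ is positive, because it is real and its $q$-th power $\sigma\lambda/\sigma\lambda'$ is positive. Hence
$$
\big|\sigma\big(ab(a-b)\big)\big|=XY|X-Y|\le B^3/4 .
$$
This is less than $1$ when $q>\frac32\log_2(2\Delta)$, which gives the same contradiction. ∎

The next lemma uses the standard centering argument that relates a distance to its kernel. Black et al. (2024b) prove the corresponding statement for effective resistance.

**Lemma A.3.** *The $\pi$-WL and EP-WL tests distinguish the same graphs.*

*Proof.* For $\lambda>0$ we have $\Pi_\lambda\mathbf 1=0$. Therefore
$$
\sum_y\pi_\lambda(x,y)=n\Pi_\lambda(x,x)+\operatorname{tr}\Pi_\lambda,
\qquad
\sum_{x,y}\pi_\lambda(x,y)=2n\operatorname{tr}\Pi_\lambda .
$$
After two iterations, the $\pi$-color of $x$ thus determines $n$, the spectrum, and every $\Pi_\lambda(x,x)$. We also have $\Pi_0(x,y)=1/n$ and
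$$
\pi_\lambda(x,y)=\Pi_\lambda(x,x)+\Pi_\lambda(y,y)-2\Pi_\lambda(x,y). \tag{1}
$$
So $\mathcal P(x,y)$ is determined by $\pi(x,y)$ and these colors of $x$ and $y$. By induction, the $\pi$-color after $t+2$ iterations determines the EP-color after $t$.

Conversely, $\sum_\lambda\Pi_\lambda=I$, so $\mathcal P(x,y)$ reveals whether $x=y$. The EP-color of $x$ after one iteration therefore determines $\mathcal P(x,x)$. By (1) and induction, the EP-color after $t+1$ iterations determines the $\pi$-color after $t$. ∎

### A.2 Proof of Theorem 4.1

Suppose $h_k^G(x,y)=h_k^H(x',y')$, and put $c_\lambda=\pi^G_\lambda(x,y)-\pi^H_\lambda(x',y')\in K$. Then
$$
\sum_\lambda c_\lambda\lambda^{-p/q}=0,
$$
where $\lambda$ ranges over the union of the two nonzero spectra. The $q$-th power of each $\lambda^{-p/q}$ lies in $K$. By Lemma A.2, no ratio of two of these numbers lies in $K$. Lemma A.1 gives $c_\lambda=0$ for all $\lambda$.

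Thus $h_k$ and $\pi$ determine each other across all graphs of maximum degree at most $\Delta$. Completeness follows from Lemma A.3. The claim about the sparse test follows because $\pi$ determines every $h_\kappa$. ∎

## B Twisted Lifts

All our counterexamples come from one construction. It reduces indistinguishability to the vanishing of one entry of a matrix function.

### B.1 Preliminaries

A ***template*** is a connected simple graph with the following data.

- There are two ***hubs*** $u,v$ and three node sets $W_1,W_2,W_3$, called ***arms***. Any two arms intersect exactly in $\{u,v\}$.
- Each edge has a ***type*** in $\{0,1,2,3\}$. An edge of type $a\ge1$ has both ends in $W_a$ and carries a sign.
- Each node $w$ has a positive integer ***size*** $s_w$. Sizes on the arms are even, and $s_u=s_v=4$.

Unless specified otherwise, signs are positive and non-hub nodes have size $2$. A ***short arm*** is a path of length two from $u$ to $v$.

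For $\tau\in\{+1,-1\}$, the ***lift*** $G_\tau$ replaces each node $w$ by a fiber $F_w$ of $s_w$ vertices. We take
$$
F_u=\{g\in\{\pm1\}^3:g_1g_2g_3=1\},\qquad F_v=\{g\in\{\pm1\}^3:g_1g_2g_3=\tau\}
$$
as disjoint sets, and we put $\xi_a(g)=g_a$ on both. On every other fiber over $W_a$, we let $\xi_a$ equal $+1$ on half of the vertices and $-1$ on the rest.

An edge $ww'$ of type $0$ joins all of $F_w$ to all of $F_{w'}$. An edge of type $a\ge1$ and sign $\sigma$ joins $x\in F_w$ to $y\in F_{w'}$ exactly when $\xi_a(x)\xi_a(y)=\sigma$.

All vertices of $F_w$ have the same degree $d_w$. An edge $ww'$ contributes $s_{w'}$ to $d_w$ if it has type $0$, and $s_{w'}/2$ otherwise. Every vertex has a neighbor in every adjacent fiber. A lift is therefore connected as soon as one fiber lies in a single component, for example when the template has an edge of type $0$.

For $a\ge1$, let $A_a$ be the matrix on $W_a$ with entry $\sigma\sqrt{s_ws_{w'}}/2$ for each edge $ww'$ of type $a$ and sign $\sigma$, and with zeros elsewhere. Put
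$$
N_a=\operatorname{diag}(d_w)-A_a .
$$
The ***transfer*** of arm $a$ is $f(N_a)(u,v)$ for a Laplacian channel with filter $f$, and $f(A_a)(u,v)$ for the channel $f(A)$.

### B.2 Distinguishing the Two Lifts

**Lemma B.1.** *The two lifts have the same Laplacian spectrum. For every channel $\psi$ and all $x\in F_w$, $y\in F_{w'}$,*
$$
\psi(x,y)=\alpha_{ww'}+\zeta_w[x=y]+\sum_{a:\ w,w'\in W_a}\beta^a_{ww'}\,\xi_a(x)\xi_a(y). \tag{2}
$$
*The coefficients do not depend on $\tau$. Moreover, $\beta^a_{uv}=\beta^a_{vu}$ equals the transfer of arm $a$ times $1/4$, or times $-1/2$ for a channel in distance form.*

*Proof.* The vectors $e_{w,0}=1_{F_w}/\sqrt{s_w}$, together with $e_{w,a}=\xi_a1_{F_w}/\sqrt{s_w}$ for $w\in W_a$, are orthonormal. The adjacency block of an edge of type $0$ is $\sqrt{s_ws_{w'}}\,e_{w,0}e_{w',0}^T$. The block of an edge of type $a\ge1$ is
$$
\tfrac12\sqrt{s_ws_{w'}}\,\big(e_{w,0}e_{w',0}^T+\sigma\,e_{w,a}e_{w',a}^T\big).
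$$
Hence $L$ acts as $N_a$ on the span of the $e_{w,a}$, for each $a\ge1$. It acts on the span of the $e_{w,0}$ as a matrix $N_0$ that does not depend on $\tau$. On the remaining part of each fiber it acts as the scalar $d_w$.

This proves the claim about the spectra. Expanding $f(L)$ in this decomposition gives (2). The argument for $f(A)$ is the same, with the scalar $0$ in place of $d_w$. Finally, (2) shows that $f(L)(x,x)$ depends only on $w$, which gives the distance form. ∎

For a concatenation of channels, (2) holds with vector coefficients.

**Lemma B.2.** *Suppose $\psi$ has the form (2) on both lifts, with the same symmetric coefficients. If some $\beta^a_{uv}$ is zero, then the lifts are indistinguishable by $\psi$-WL. Otherwise, one iteration distinguishes them. If $uv$ is an edge of type $0$, both statements also hold for Sparse-$\psi$-WL.*

*Proof.* Fix $x\in F_w$ and consider the multiset of values $\psi(x,y)$ for $y\in F_{w'}$.

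If $w$ and $w'$ are not both hubs, they share at most one arm $a$. If they share one, then $\xi_a(x)\xi_a(y)$ takes each sign equally often. If $w=w'$ is a hub, the triple $(\xi_a(x)\xi_a(y))_a$ runs once through the sign vectors with product $1$. At $y=x$ all these products equal $1$. In all these cases, the multiset depends on neither $x$ nor $\tau$.

In the remaining case $\{w,w'\}=\{u,v\}$, the multiset is
$$
R_\tau=\Big\{\!\!\Big\{\alpha_{uv}+\sum_ag_a\beta^a_{uv}\ :\ g_1g_2g_3=\tau\Big\}\!\!\Big\}.
$$
If $\beta^a_{uv}=0$, then flipping $g_a$ shows that $R_+=R_-$. By induction on the iteration, the color of a vertex then depends only on its fiber and is the same in both lifts.

Otherwise, choose a linear functional $\phi$ that is nonzero on all three $\beta^a_{uv}$. The third central moment of $\phi(R_\tau)$ is $6\tau\prod_a\phi(\beta^a_{uv})$, so $R_+\ne R_-$. All other blocks agree. The multisets of all values of $\psi$ therefore differ, and one iteration detects this.

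Finally, suppose $uv$ has type $0$. The channel $A$ then has zero transfer on every arm, and we apply the argument above to $(\psi,A)$. The test for $(\psi,A)$ refines the sparse test, which gives the first statement. All pairs in $F_u\times F_v$ are edges, so $R_+\ne R_-$ makes the multisets of edge values differ. This gives the second statement. ∎

If the lifts are connected, then $N_1,N_2,N_3$ are positive definite, because they are restrictions of $L$ to invariant subspaces orthogonal to $\mathbf 1$.

**Lemma B.3.** *Let $N$ be positive definite, with nonpositive off-diagonal entries and connected support. Then every entry of $N^{-\kappa}$ is positive for every $\kappa>0$.*

*Proof.* The matrix $B=I-N/\|N\|$ has nonnegative entries, connected support, and spectrum in $[0,1)$. The claim follows from the expansion $N^{-\kappa}=\|N\|^{-\kappa}\sum_{j\ge0}\binom{\kappa+j-1}{j}B^j$, whose coefficients are positive. ∎

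## C Proof of Theorem 4.2

Put $t=2^r$, $m=2^{1+\sum_jq_j}$ and $\ell=\sum_jp_j$. Expand
$$
P(\kappa):=2^{-\kappa}\prod_{j=1}^r\big(2^{-q_j\kappa}-2^{-p_j}\big)=\sum_{i=1}^t\varepsilon_i\,2^{-e_i}\,m_i^{-\kappa},
$$
with signs $\varepsilon_i$ and integers $0\le e_i\le\ell$ and $2\le m_i\le m$. The real zeros of $P$ are exactly the elements of $S$.

We build an arm whose transfer for $h_\kappa$ is a positive multiple of $P(\kappa)$. It contains one tree for each term. The tree acts as $m_i$ times a common matrix, and its branching supplies the factor $2^{-e_i}$.

**The template.** Arms 2 and 3 are short, and $uv$ is an edge of type $0$. In arm 1 we specify the ***mass*** $\mu_w=s_w/2$ of each node. An edge $ww'$ of type 1 then has entry $-\sigma\sqrt{\mu_w\mu_{w'}}$ in $N_1$, and it contributes $\mu_{w'}$ to $d_w$. Set
$$
d=4tm^2,\qquad n_i=\frac{(m_i-1)d}{2},\qquad Y=[n_1]\times\dots\times[n_t],\qquad M=2|Y|.
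$$
Each $n_i$ is even. The functions $\rho_i(y)=(-1)^{y_i-1}$ on $Y$ are therefore pairwise orthogonal, and each has sum zero.

Take two copies $U$ and $V$ of the Cartesian product of cliques $K_{n_1}\square\cdots\square K_{n_t}$ on $Y$, with positive edges and all masses equal to $2$. The hubs $u\in U$ and $v\in V$ are the copies of $(1,\dots,1)$.

For each $i$, take a rooted tree $T_i$ of depth $2\ell$, defined as follows.

- A node at depth $j<2e_i$ has two children. A node at depth $2e_i\le j<2\ell$ has one child.
- A node at even depth has mass $M$.
- A node at odd depth $j$ has mass $m_i^2$ if $j<2e_i$, and mass $2m_i^2$ otherwise.

This tree has $4^{e_i}$ leaves. Replace its root by $U$, joining each child of the root to each $y\in U$ with sign $\rho_i(y)$. Replace one leaf by $V$, joining the parent of that leaf to each $y\in V$ with sign $\varepsilon_i\rho_i(y)$. Each of $U$ and $V$ has total mass $M$, like the node it replaces.

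We can raise any $d_w$ by one, without changing $A_1$, by attaching a new node of size $1$ with an edge of type $0$. We use this padding to set the following degrees.

| Node | Bound before padding | Final degree |
|---|---|---|
| Even depth in $T_i$ | $4m_i^2$ | $m_id$ |
| Odd depth in $T_i$ | $3M$ | $2m_iM$ |
| In $U$ or $V$ | $2tm^2+6+2\sum_i(n_i-1)$ | $d+2\sum_i(n_i-1)$ |

The lifts are connected. All their degrees, including those of the padding vertices, are at most $2mM$. Since $2t\le m$, we have $n_i\le m^4$. Since also $m\ge4$, we get $2mM\le4m^{4t+1}\le m^{4t+2}$, which is the claimed bound.

**The transfer.** The principal submatrix of $N_1$ on $U$ is $dI+2L_Y$, where $L_Y$ is the Laplacian of the product of cliques. Thus $\rho_i$ is an eigenvector of this submatrix with eigenvalue $d+2n_i=m_id$.

The unit vector $\rho_i/\sqrt{|Y|}$ on $U$ has coupling $-\sqrt{M\mu}$ to each depth-one node of $T_i$, where $\mu$ is the mass of that node. By orthogonality, it has zero coupling to the other trees. It therefore plays exactly the role of the deleted root of $T_i$. Likewise, $\varepsilon_i\rho_i/\sqrt{|Y|}$ on $V$ plays the role of the deleted leaf.

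With these substitutions, let $z_{i,j}$ be the normalized sum of the unit vectors at depth $j$ of $T_i$. The span of $z_{i,0},\dots,z_{i,2\ell}$ is invariant under $N_1$. Consecutive levels with masses $\mu,\mu'$ and branching number $b$ have coupling $-\sqrt{b\mu\mu'}$. Our choice of masses makes this $-m_i\sqrt{2M}$ at every level.

So $N_1$ acts on this span as $m_iJ$, where $J$ is the tridiagonal matrix with diagonal $(d,2M,d,\dots,2M,d)$ and off-diagonal entries $-\sqrt{2M}$. The matrix $J$ does not depend on $i$. It is positive definite because $N_1$ is.

Write $1_u=|Y|^{-1/2}\sum_iz_{i,0}+z$. The remainder $z$ is supported on $U$ and is orthogonal to every $\rho_i$. Such vectors form an $N_1$-invariant subspace, and they vanish at $v$. Also, $z_{i,2\ell}(v)=\varepsilon_i2^{-e_i}|Y|^{-1/2}$, and $z_{i,j}(v)=0$ for $j<2\ell$. Hence
$$
N_1^{-\kappa}(u,v)=\frac1{|Y|}\sum_i\varepsilon_i2^{-e_i}m_i^{-\kappa}\,J^{-\kappa}(0,2\ell)=\frac{J^{-\kappa}(0,2\ell)}{|Y|}\,P(\kappa).
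$$

By Lemma B.3, the entry $J^{-\kappa}(0,2\ell)$ and the transfers of the short arms are positive for all $\kappa>0$. Thus arm 1 has zero transfer for every order in $S$, and all three transfers are nonzero for every other positive order. Lemmas B.1 and B.2 finish the proof. ∎

## D Proof of Theorem 4.3

A ***diamond*** has five nodes: left, right, top, bottom, and a leaf attached to the bottom. The top and the bottom are each adjacent to the left and the right. The edge from the bottom to the right is negative, and the other edges are positive.

Let each of the three arms be the chain
$$
u\;-\;u'\;-\;D_1\;-\;\cdots\;-\;D_\ell\;-\;v'\;-\;v .
$$
Here $u'$ and $v'$ are single nodes of that arm, and each $D_i$ is a diamond that is entered at its left node and exited at its right node.

The lifts have $n=30\ell+20$ vertices and maximum degree three. They are connected, because the four-cycle of a diamond lifts to an eight-cycle. The three arms have the same matrix $N=N_a$.

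**Walks.** The distance from $u$ to $v$ in an arm exceeds $\ell$. So $A,\dots,A^\ell$ have zero transfer.

**Harmonic distances.** In $N-zI$, eliminate the top, bottom and leaf of every diamond by a Schur complement. Their degrees are $2$, $3$ and $1$. The result is a tridiagonal matrix $T(z)$. Its entry between the left and right nodes of each diamond is
$$
\theta(z)=-\frac1{2-z}+\frac1{3-z-\frac1{1-z}}=\frac z4+O(z^2).
$$
Its other off-diagonal entries are $-\sqrt2$ at the two hubs and $-1$ elsewhere. The cofactor formula gives, for small $z$,
$$
\sum_{j\ge0}z^jN^{-j-1}(u,v)=(N-zI)^{-1}(u,v)=\pm\frac{2\,\theta(z)^\ell}{\det T(z)}.
$$
Since $N$ is positive definite, $\det T(0)\ne0$. The right side thus vanishes to order exactly $\ell$ at $z=0$.

So $h_1,\dots,h_\ell$ have zero transfer, while $h_{\ell+1}$ has nonzero transfer on all three arms. By Lemmas B.2 and A.3, EP-WL distinguishes the lifts.

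**Eigenspaces.** The quadratic form of $N$ is a sum of three kinds of terms:

- the signed Laplacian form of each diamond;
- a form with matrix $\left(\begin{smallmatrix}3&-\sqrt2\\-\sqrt2&2\end{smallmatrix}\right)$ on each of $(u,u')$ and $(v,v')$;
- a nonnegative square for each remaining edge.

The first kind is positive definite because a diamond is connected and contains a negative cycle. The second kind is also positive definite. The supports of these two kinds partition the arm. Hence $N\succeq\gamma I$ for a constant $0<\gamma\le1/2$ independent of $\ell$. Every projection $\Pi_\lambda$ with $\lambda<\gamma$ therefore has zero transfer.

It remains to count these eigenvalues. Fix an integer $R>2/(5\gamma)$. The lift of $R$ consecutive diamonds has $10R$ vertices and four boundary edges, so its indicator has Rayleigh quotient less than $\gamma$. We can choose $\lfloor\ell/(R+1)\rfloor$ such sets that are disjoint and have no edges between them. By the Courant–Fischer theorem, $L$ has at least this many eigenvalues below $\gamma$, counted with multiplicity.

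In this template the vectors $e_{w,a}$, $0\le a\le3$, span the whole space. An eigenvector with $\lambda<\gamma$ is therefore an eigenvector of $N_0$, in which all edge signs are positive. The same elimination gives a three-term recurrence along each arm. Its couplings are $-1$, $-\sqrt2$ and
$$
-\frac1{2-\lambda}-\frac1{3-\lambda-\frac1{1-\lambda}},
$$
all of which are finite and nonzero for $0\le\lambda<1/2$. The eigenvector is thus determined by its values at $u$ and the three neighbors of $u$. Each multiplicity is at most four, so there are $\Omega(\ell)$ distinct eigenvalues below $\gamma$.

The two lifts have the same spectrum. For a sufficiently small constant $c$ and all large $\ell$, every channel in the mixture has zero transfer. Lemma B.2 gives indistinguishability, and Theorem 4.1 gives the claim about the order $6/5$. ∎

## E Proof of Theorem 4.4

Give each template edge a positive weight, inherited by its lifted edges. Its contributions to the degrees and to $A_a$ are multiplied by this weight, and Appendix B holds unchanged.

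Let $f_1,\dots,f_c$ be the filters. Choose distinct numbers $\lambda_1,\dots,\lambda_{c+2}$ within $\epsilon$ of $10$. The $c+1$ homogeneous equations
$$
\sum_i\nu_i=0,\qquad\sum_i\nu_if_j(\lambda_i)=0\quad(1\le j\le c)
$$
have a solution with $\sum_i|\nu_i|=1$. The vectors $(\sqrt{|\nu_i|})_i$ and $(\operatorname{sgn}(\nu_i)\sqrt{|\nu_i|})_i$ are then orthonormal. Make them rows $u$ and $v$ of an orthogonal matrix $O$, and put $N=O\operatorname{diag}(\lambda_i)O^T$. For every $f$,
$$
f(N)(u,v)=\sum_i\nu_if(\lambda_i). \tag{3}
$$

Let arm 1 consist of the hubs and $c$ nodes of size $2$. Choose its edges, signs and weights so that the off-diagonal entries of $N_1$ are those of $N$. Let arms 2 and 3 be short, with unit weights.

Since $\|N-10I\|\le\epsilon$, for small $\epsilon$ every degree in arm 1 is below $3$, and every diagonal entry of $N$ exceeds $9$. Join one new node of size $1$ to all nodes of arm 1 by edges of type $0$, with the positive weights that make $N_1=N$.

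The lifts are connected and have $2c+13$ vertices. By (3), all the given channels have zero transfer on arm 1. On the other hand, each arm has nonzero transfer for some eigenspace projection. For arm 1 this holds because $\nu\ne0$, and for the short arms it follows from Lemma B.3. Lemmas B.1 and B.2 give both claims. ∎

## F Proof of Theorem 4.5

### F.1 Upper Bound

We use three published facts.

- **Nazarov (1994).** There is an absolute constant $C\ge1$ with the following property. If $F(s)=\sum_{i=1}^tc_ie^{\omega_is}$ with real $\omega_i$, if $I$ is an interval, and if $E\subseteq I$ has positive measure, then
$$
\sup_I|F|\le e^{|I|\max_i|\omega_i|}\Big(\frac{C|I|}{|E|}\Big)^{t-1}\sup_E|F| .
$$
- **Jameson (2006).** A real sum of this form that is not identically zero has at most $t-1$ real zeros.
- **Mohar (1991).** The nonzero Laplacian eigenvalues of a connected $n$-node graph are at least $4/(n\cdot\mathrm{diam})$. In particular, they lie in $[n^{-2},2n]$.

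Take two pairs of nodes, each in $G$ or in $H$, with different profiles. The difference of their squared harmonic distances is a function
$$
F(k)=\sum_\lambda c_\lambda\lambda^{-k}
$$
with at most $2n-2$ terms, not all zero. For every integer $j\ge1$, the value $F(-j)$ is an integer, because $L^j$ is an integer matrix. By the Vandermonde determinant, $|F(-j)|\ge1$ for some $1\le j\le2n$.

Define $\eta$ by $2\eta=\big(\delta/(24Cn^8)\big)^{2n}$, and let $E=\{k\in[1,2]:|F(k)|\le2\eta\}$. If $|E|>0$, Nazarov's inequality on $I=[-2n,2]$ gives
$$
1\le n^{6n}\big(3Cn/|E|\big)^{2n}\cdot2\eta .
$$
Hence $|E|\le\delta/(8n^4)$.

Neither $F-2\eta$ nor $F+2\eta$ vanishes identically, since $2\eta<1$. So $E$ is a union of at most $4n$ intervals, possibly single points. It follows that
$$
\Pr[k\in E]\le|E|+\frac{4n}{Q}\le\frac{\delta}{4n^4}.
$$
There are at most $4n^4$ choices of the two pairs. With probability at least $1-\delta$, different profiles therefore have values of $h_k$ more than $2\eta$ apart. Every perturbed value then determines its profile, so the perturbed test refines $\pi$-WL. Lemma A.3 finishes the proof. ∎

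### F.2 Lower Bound

Let $\ell\ge32$. Arm 1 is a path $u=w_0,w_1,\dots,w_{2\ell+1}=v$, and arms 2 and 3 are short. Join one further node of size $\ell$ to $w_{\ell+1},\dots,w_{2\ell+1}$ by edges of type $0$.

The lifts are connected and have $n=5\ell+12$ vertices. By Lemmas B.2 and B.3, the exact effective resistance distinguishes them, and hence so does EP-WL.

The matrix $N_1$ is tridiagonal with off-diagonal entries in $\{-1,-\sqrt2\}$, so its eigenvalues are simple. Its diagonal is at most $3$ on $w_0,\dots,w_\ell$ and at least $\ell$ on the other nodes.

Let $z$ be a unit eigenvector of $N_1$ with eigenvalue $\lambda$, and set $z_{-1}=0$. If $\lambda\ge\ell/2$, the eigenvalue equation gives
$$
\sqrt2\,|z_{i+1}|\ge(\ell/2-3)|z_i|-\sqrt2\,|z_{i-1}|\qquad(0\le i\le\ell).
$$
By induction, $|z_{i+1}|\ge(\ell/4)|z_i|$ in this range, so $|z(u)|\le(4/\ell)^\ell$. If $\lambda<\ell/2$, the same argument from the other end gives $|z(v)|\le(4/\ell)^\ell$.

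Every eigenspace projection thus has transfer at most $(4/\ell)^\ell$ in absolute value on arm 1. The eigenvalues of $N_1$ are at least $n^{-2}$, so every $h_k$ with $k\in[1,2]$ has transfer at most $n^5(4/\ell)^\ell$ in absolute value on that arm.

Now replace $\beta^1_{uv}$ and $\beta^1_{vu}$ by zero in (2). This changes each entry by at most $n^5(4/\ell)^\ell=n^{-\Omega(n)}$. By Lemma B.2, the perturbed encoding does not distinguish the lifts. ∎
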